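\documentclass[12pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}

\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\bx{{\bs x}}\def\bw{{\bs w}}\def\bv{{\bs v}}\def\bu{{\bs u}}
\def\ba{{\bs a}}\def\be{{\bs e}}\def\bh{{\bs h}}
\def\bA{{\bs A}}\def\bG{{\bs G}}\def\bI{{\bs I}}\def\bP{{\bs P}}
\def\bS{{\bs S}}\def\bU{{\bs U}}\def\bW{{\bs W}}
\def\bxi{{\bs\xi}}\def\bphi{{\bs\phi}}\def\bth{{\bs\theta}}
\def\bSigma{{\bs\Sigma}}\def\bTheta{{\bs\Theta}}

\title{A Short Proof that Neural Networks Learn Generic Multi-Index Models
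Near the Information-Theoretic Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Wang, Fu and Lee stated that a two-layer network trained by layer-wise
gradient descent learns a generic Gaussian multi-index model with
$\widetilde\cO(d)$ samples in $\widetilde\cO(d^2)$ time. We give a short,
self-contained proof. Its main step is a Hermite identity, by which the trained
features reproduce every low-degree polynomial on the leading empirical
eigenspace exactly. The error bound printed in their theorem omits a term of
order $d/n$, and we show that without a correction it fails for every choice of
hyperparameters. We prove the bound with this term added and show that the term
is sharp. Their sample and time complexities hold unchanged.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Neural networks adapt their features to the data, and multi-index models are a
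standard test of how efficiently they do so. In such a model the label depends on
a Gaussian input in $\R^d$ through a few unknown directions. Damian, Lee and
Soltanolkotabi \cite{DLS22} studied one gradient step on the first layer, followed
by training of the second, with $\widetilde\cO(d^2)$ samples. Zhang, Wang, Fu and
Lee \cite{ZWFL25} observed that several steps from a small initialization act as a
power iteration, and used this to lower the sample size to $\widetilde\cO(d)$.

The mechanism is simple, but its analysis takes several dozen lemmas. Much of that
work compares the empirical power iteration with the population one, and then
shows that the perturbed features remain expressive. This suggests a question.
\begin{center}
\emph{Can the end-to-end guarantee be read off directly from the empirical
power iteration?}
\end{center}

\subsection{Main contributions}

We show that it can. Theorem~\ref{thm:main} concerns the algorithm of
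\cite{ZWFL25} without modification, and its complete proof consists of the five
lemmas in Appendices~\ref{app:features} and~\ref{app:main}. We use no lemma of
\cite{ZWFL25}, only the classical inequalities recalled in
Appendix~\ref{app:tools}.

Our bound has an additive term $\kappa^2d/n$ which is absent from
\cite[Theorem~1]{ZWFL25}. We do not prove the statement as printed there, because
it is false; Section~\ref{sec:lower} gives two counterexamples. The added term
vanishes at the sample sizes of interest, so the learning guarantee
\cite[Corollary~3.1]{ZWFL25} follows with its original parameters.
Sections~\ref{sec:assumptions} and~\ref{sec:results} list the other differences
between the statements.

\subsection{Related works}

\paragraph{Feature learning in neural networks.}
The closest work is \cite{ZWFL25}, and we know of no other proof of its theorem.
The algorithm and its linearization (our Lemma~\ref{lem:linear}) are due to its
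authors. Like them, we follow \cite{DLS22} in passing from monomials to an
infinitely wide network and then sampling neurons. Montanari and Wang \cite{MW26}
study weak recovery by gradient descent when $n$ is proportional to $d$. Dandi et
al.\ \cite{DVATK26} develop the view of small-initialization training as a
spectral filter. That a spectral estimator is tilted away from the truth at finite
$n/d$ is well known \cite{MM19}.

\paragraph{Random features and convex learning.}
Orthogonal polynomials were used as output weights of random features by Yehudai
and Shamir \cite{YS19} and by Allen-Zhu, Li and Liang \cite{ALL19}. Controlling a
regularized estimator by the empirical gradient at the population minimizer is
classical \cite{SC08}; see \cite{NN26} for a recent use. We combine it with the
self-bounding property of smooth losses \cite{SST10}.

\subsection{Notations}

We write $\iota=\log d$ and $\|X\|_{L^q}=(\E\|X\|^q)^{1/q}$. The Hilbert space
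$L^2(\mathsf N(\bs0,\bI_d))$ is denoted by $\mathcal H$. As in \cite{ZWFL25}, $D$
is an arbitrarily large constant, the width and sample size satisfy
$m,n\lesssim d^{D/4}$, and $\widetilde\cO$ hides factors $d^{o(1)}$. ``With high
probability'' means with probability $1-\cO(d^{-D/2})$, so we may take $d$ large.
The constants $c,C$ and those in $\lesssim$ and $\cO$ may depend on $D,r,p$, the
activation and the constants in the assumptions. They do not depend on the
condition number $\kappa$ or, unless stated, on the number of steps.

\section{Problem setup}

The input is $\bx\sim\mathsf N(\bs0,\bI_d)$ and the label is
$y=f^*(\bx)=g^*(\bU\bx)$, where $\bU\in\R^{r\times d}$ has orthonormal rows. The
network and its population loss are
\[
f_\bTheta(\bx)=\sum_{j=1}^m a_j\,\sigma(\ip{\bw_j}{\bx}+b_j),\qquad
\cL(\bTheta)=\E\,\ell(f_\bTheta(\bx),y).
\]
Primes on $\ell(t,y)$ denote derivatives in $t$. The assumptions are numbered as
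in \cite{ZWFL25}.

\begin{assumption}\label{a:link}
The link $g^*$ is a polynomial of degree $p$, and $\E y^2\lesssim1$.
\end{assumption}
\begin{assumption}\label{a:act}
The activation is $C^3$, with $\sigma'(0)=0$, $\sigma''(0)=1$ and
$|\sigma'''|\le M$.
\end{assumption}
\begin{assumption}\label{a:loss}
The loss $\ell:\R^2\to[0,\infty)$ is $C^2$, with $\ell(y,y)=0$ and
$0\le\ell''\le\mathrm L$. We call it \emph{Lipschitz} if also
$|\ell'|\le\mathrm L$.
\end{assumption}
\begin{assumption}\label{a:mean}
$\E\,\ell'(0,y)=0$.
\end{assumption}
\begin{assumption}\label{a:cov}
The matrix $\bSigma=\E[\ell'(0,y)\bx\bx^\top]$ has rank $r$, and its nonzero
eigenvalues are $1=\lambda_1\ge\dots\ge\lambda_r=1/\kappa>0$.
\end{assumption}
\begin{assumption}\label{a:mono}
Let $a\sim\mathrm{Unif}\{\pm1\}$ and $b\sim\mathrm{Unif}[-3,3]$ be independent.
There is a constant $\beta\ge0$ such that for all integers $k\ge0$ and all
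$\rho\in(0,1]$, some function $v_k$ with $\|v_k\|_\infty\le C_k\rho^{-\beta}$
satisfies
\[
\big|\E[v_k(a,b)\sigma(az+b)]-z^k\big|\le\rho\qquad\text{for all }|z|\le1 .
\]
\end{assumption}
\begin{assumption}\label{a:init}
The initialization scale satisfies
$\epsilon_0\lesssim(4/5)^{T_1}/(m\,n^{1/2}d^{7/2})$.
\end{assumption}

\subsection{Discussion of assumptions}\label{sec:assumptions}

Nonnegativity of the loss is implicit in \cite{ZWFL25}, where it is used to bound
the norm of the ridge minimizer. We have made it explicit. It gives
$\ell'(y,y)=0$ and
\begin{equation}\label{eq:loss}
|\ell'(t,y)|\le\mathrm L|t-y|,\qquad
\ell(t,y)\le\tfrac{\mathrm L}2(t-y)^2,\qquad
\ell'(t,y)^2\le2\mathrm L\,\ell(t,y).
\end{equation}
The last inequality follows from
$0\le\ell(t-\ell'/\mathrm L,y)\le\ell-\ell'^2/(2\mathrm L)$. Thus our
Assumption~\ref{a:loss} is their Assumption~$3'$, and its Lipschitz case is their
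Assumption~3. To treat both together, put
\[
B=1\ \text{ if $\ell$ is Lipschitz},\qquad B=(\log d)^{p/2}\ \text{ otherwise}.
\]
Assumption~\ref{a:link} bounds the coefficients of $g^*$, by equivalence of norms
in finite dimension. Assumption~\ref{a:act} gives
$|\sigma(t)|+|\sigma'(t)|\lesssim1+|t|^3$.

\subsection{Training algorithm}

We recall Algorithm~1 of \cite{ZWFL25}. The width $m$ is even. For $j\le m/2$,
draw independently a uniform sign $a_j$ and a uniform vector $\bw_j^{(0)}$ of norm
$\epsilon_0$. The other $m/2$ neurons repeat these vectors with the opposite signs
$a_j$. All biases start at zero. Let $\widehat\cL_1,\widehat\cL_2$ be the
empirical losses on two independent samples of size $n$.
\begin{enumerate}
\item Take $T_1-1$ steps
$\bW\leftarrow\bW-\eta_1(\nabla_\bW\widehat\cL_1+\beta_1\bW)$, and then one step
\[
\bW\leftarrow\bW-\eta_1\epsilon_0^{-1}
(\nabla_\bW\widehat\cL_1+\beta_1\epsilon_0\bW).
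\]
\item Draw new independent biases $b_j\sim\mathrm{Unif}[-3,3]$.
\item Take $T_2$ steps
$\ba\leftarrow\ba-\eta_2(\nabla_\ba\widehat\cL_2+\beta_2\ba)$, and return the
parameters $\widehat\bTheta$.
\end{enumerate}
From now on $T=T_1$.

\section{Main results}\label{sec:results}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{a:link}--\ref{a:init} there are constants $c_1,c_2,C>0$
with the following property. Let $T\ge1$ and
\begin{equation}\label{eq:n}
n\ge C\big(\kappa^2T^2d+d^{1+1/T}+B^2d\big).
\end{equation}
Run the algorithm with $T_2\ge Cm\log d$ and
\[
\eta_1=\Big(\frac{c_1\sqrt d}{\log d}\Big)^{1/T},\quad
\beta_1=\frac1{\eta_1},\quad \eta_2=\frac{c_2}m,\quad
\beta_2=1+m\sqrt{\frac{\log d}n}.
\]
Then with probability $1-\cO(d^{-D/2})$,
\begin{equation}\label{eq:main}
\cL(\widehat\bTheta)\lesssim\mathcal E:=
\kappa^{2pT}(\log d)^{2p+1}\Big(\frac1m+\frac1{\sqrt n}\Big)^{\frac1{\beta+1}}
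+\frac{\kappa^2d}n .
\end{equation}
\end{theorem}

For comparison, \cite[Theorem~1]{ZWFL25} takes $T=o(\log d)$ and
$n\gtrsim T^2\kappa^{2T}d\log d+\kappa^2d^{1+1/T}$, and asserts that
\begin{equation}\label{eq:printed}
\cL(\widehat\bTheta)\lesssim\kappa^{4pT}(\log d)^{4p+1}
\Big(\frac1{\sqrt m}+\frac1{\sqrt n}\Big)^{\frac1{\beta+1}}.
\end{equation}
For Lipschitz losses it refines $4p$ to $2p$, and for other losses it requires
$\beta=0$. The first term of \eqref{eq:main} has the refined exponents for all
losses and all $\beta$, and has $1/m$ in place of $1/\sqrt m$. We recover
\eqref{eq:printed} and its refinement whenever they dominate $\kappa^2d/n$, for
instance if $m\le(n/d)^2$ or $n\ge d^2$.

Their condition on $n$ implies \eqref{eq:n} if the loss is Lipschitz, or if
$T\le\log d/(p\log\log d)$. It also does so if $\kappa$ is bounded away from $1$,
since $\max(\kappa^{2T},d^{1/T})\ge\exp\sqrt{2\log\kappa\log d}$. In the remaining
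case we need $n\gtrsim d(\log d)^p$ in addition. This is used only for matrix
concentration, which \cite{ZWFL25} proves only for Lipschitz losses.

\begin{corollary}\label{cor:main}
Let $\kappa$ be constant. The algorithm achieves $\cL(\widehat\bTheta)=o_d(1)$
with high probability, using $\widetilde\cO(d)$ samples and $\widetilde\cO(d^2)$
time, for either of the following choices, with $m$ rounded up to an even integer.
\begin{enumerate}
\item[(i)] The parameters of \cite[Corollary~3.1]{ZWFL25}: for $\kappa>1$ and
$\tau=\sqrt{\log d/\log\kappa}$,
\[
T=\lceil\tau\rceil,\qquad m=\iota\,(\iota d^{1/\tau})^{8p(\beta+1)},\qquad
n=\lceil C\kappa^2\iota^2d^{1+2/\tau}\rceil.
\]
\item[(ii)] $T=\lceil\iota/\log\iota\rceil$,
$m=(\kappa^{2pT}\iota^{2p+2})^{\beta+1}$ and
$n=\lceil C(\kappa^2\iota^2+B^2)d\rceil$.
\end{enumerate}
\end{corollary}
\begin{proof}
In (i), $\kappa^T\le\kappa d^{1/\tau}$. In (ii), $d^{1/T}\le\iota$ and
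$\kappa^T=d^{o(1)}$. So in both cases \eqref{eq:n} holds, $\mathcal E\to0$ and
$m=d^{o(1)}$. The running time is $\cO(nmd(T+T_2))$, with $T_2\asymp m\iota$.
\end{proof}

In particular, $\cO(d\log^2d)$ samples suffice for Lipschitz losses.

\section{Outline of the proof}

\subsection{Hermite weights invert the power iteration}

Write $\ell_i=\ell'(0,y_i)$ and $\bS=\frac1n\sum_i\ell_i\bx_i\bx_i^\top$ for the
first sample. Up to a scalar and a negligible error, a trained neuron is
$\bS^T\bxi$, the $T$-th power of $\bS$ applied to a standard Gaussian vector
(Lemma~\ref{lem:linear}). Take coordinates in which
$\bS=\mathrm{diag}(\mu_1,\dots,\mu_d)$. For a multi-index $\alpha$, let
$\mathrm{He}_\alpha(\bxi)=\prod_i\mathrm{He}_{\alpha_i}(\xi_i)$ be the product of
monic Hermite polynomials. Gaussian integration by parts gives
$\E[\mathrm{He}_\alpha(\bxi)Q(\bxi)]=\E\,\partial^\alpha Q(\bxi)$ for every
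polynomial $Q$. If $|\alpha|=k$, it follows that
\begin{equation}\label{eq:hermite}
\E\big[\mathrm{He}_\alpha(\bxi)\,\ip{\bS^T\bxi}{\bx}^k\big]
=k!\,\mu^{T\alpha}\bx^\alpha,\qquad\text{where }\
\mu^{T\alpha}=\prod_i\mu_i^{T\alpha_i}.
\end{equation}
Hence every monomial in the leading $r$ coordinates is an exact average of powers
of features, at a cost $\mu^{-T\alpha}\lesssim\kappa^{kT}$. The other $d-r$
coordinates cancel identically.

We therefore aim at $f^*(\bP\bx)$, where $\bP$ projects onto the leading
eigenspace of $\bS$. Changing the target costs $\kappa^2d/n$
(Lemma~\ref{lem:spectrum}). Sampling the average in \eqref{eq:hermite} gives a
good second layer (Lemmas~\ref{lem:hermite} and~\ref{lem:comparator}), and
gradient descent does as well up to a constant (Lemma~\ref{lem:gd}).

\subsection{Comparison with the existing approach}

The proof in \cite{ZWFL25} has three long parts that are not needed here.
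\begin{itemize}
\item It expands $\bS^T-\bSigma^T$ into noncommuting products. We never use
$\bSigma^T$, which is also why $\kappa^{2T}$ is absent from \eqref{eq:n}.
\item It finds output weights by inverting tensor moment matrices of the perturbed
features. Identity \eqref{eq:hermite} gives the weights explicitly.
\item It fits the second training sample and returns to the population through
Rademacher complexity. We approximate in $\mathcal H$ directly, and need
concentration of the gradient at a single point.
\end{itemize}

\section{Further discussions}\label{sec:lower}

We now explain why \eqref{eq:printed} must be corrected. Lemma~B.5 of
\cite{ZWFL25} bounds from below a moment matrix \emph{compressed} to the true
subspace. Lemma~B.6 uses this to bound the pseudo-inverse of the
\emph{uncompressed} matrix, which does not follow. The features concentrate near
the leading eigenspace of $\bS$, and this space is tilted away from the true one.
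The next proposition shows that the cost $d/n$ of the tilt is sharp.

\begin{proposition}\label{prop:sharp}
Let $y=(1-x_1^2)/2$ and $\ell(t,y)=(t-y)^2/2$. There is an activation for which
Assumptions \ref{a:link}--\ref{a:mono} hold with $\kappa=1$ and $\beta=0$, and for
which the following is true. Fix $T\ge2$, let $n\asymp d^{1+1/T}$ satisfy
\eqref{eq:n}, and let $m=o(\sqrt d)$. Suppose that $1\le\eta_1^T\le\sqrt d$,
$\beta_1=1/\eta_1$ and Assumption~\ref{a:init} holds. Then with probability
$1-o(1)$, every function of $\bW^{(T)}\bx$ has loss $\gtrsim_T d/n$.
\end{proposition}

This covers our hyperparameters and those of \cite{ZWFL25}. For $T=10$ and
$m\asymp d^{1/3}$ the loss is $\gtrsim d^{-1/10}$, whereas \eqref{eq:printed}
asserts $d^{-1/6+o(1)}$. Their theorem only claims that suitable hyperparameters
exist, so we also rule out all other choices.

\begin{proposition}\label{prop:all}
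Let $y=\ip\bu\bx$ with $\|\bu\|=1$. For all large $d$ and all $n\ge d$ there is a
Lipschitz loss satisfying Assumptions \ref{a:loss}--\ref{a:cov}, with $\kappa=1$
and an absolute constant $\mathrm L$, such that
$\cL(\widehat\bTheta)\gtrsim(d/n)^{12}$ with probability at least $1/2$. This
holds for every activation, width and choice of hyperparameters.
\end{proposition}

Here the loss depends on $d/n$, which is permitted because the constants in
\eqref{eq:printed} are uniform over the admissible losses. Take the activation of
Proposition~\ref{prop:sharp}, $T=100$, $n\asymp d^{1.01}$ and $m\asymp d$. The
loss is $\gtrsim d^{-0.12}$, whereas \eqref{eq:printed} asserts $d^{-1/2+o(1)}$.
Both propositions are proved in Appendix~\ref{app:lower}. Neither is used in the
proof of Theorem~\ref{thm:main}.

\section{Conclusions}

Layer-wise gradient descent learns generic multi-index models with
$\widetilde\cO(d)$ samples in $\widetilde\cO(d^2)$ time, as stated in
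\cite{ZWFL25}. In the empirical eigenbasis, the expressiveness of the trained
features reduces to one integration by parts. The same viewpoint separates the
error into the cost of fitting a polynomial in $r$ variables and the cost
$\kappa^2d/n$ of estimating those variables.

\clearpage
\appendix
\begin{center}\LARGE\textbf{Appendix}\end{center}

\section{Feature learning}\label{app:features}

We use the tail bound \eqref{eq:markov}, the bound for averages \eqref{eq:mean}
and the moment estimates of Appendix~\ref{app:tools}. Let
$\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $\bS$, and let $\bP$ be the
projection onto the span of its first $r$ eigenvectors.

\begin{lemma}[Spectrum]\label{lem:spectrum}
With high probability the first sample satisfies $\max_i\|\bx_i\|\le2\sqrt d$,
$\max_i|\ell_i|\lesssim B$ and $\|\bS-\bSigma\|_\op\le\gamma:=C_0\sqrt{d/n}$. On
this event,
\begin{equation}\label{eq:spectrum}
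\tfrac12\kappa^{-T}\le\mu_i^T\le2\ \ (i\le r),\qquad
|\mu_i|^T\le d^{-1/2}\ \ (i>r),\qquad
\|f^*-f^*\circ\bP\|_{\mathcal H}\lesssim\kappa\gamma .
\end{equation}
\end{lemma}

\begin{proof}
The first bound is the Gaussian norm tail. Since $|\ell_i|\le\mathrm L|y_i|$ and
$\|y\|_{L^\iota}\lesssim\iota^{p/2}$, \eqref{eq:markov} gives
$\mathbb P(|\ell_i|>CB)\le d^{-D}$. So we may replace $\ell_i$ by
$\tilde\ell_i=\ell_i\bs1\{|\ell_i|\le CB\}$. By Cauchy--Schwarz this moves the
mean of $\bS$ by $\cO(d^{-D/2})$ in operator norm. For a unit vector $\bv$ and
$k\ge2$,
\[
\E\big|\tilde\ell_i\ip\bv{\bx_i}^2\big|^k
\le(CB)^{k-2}\|\ell_i\|_{L^4}^2\big(\E\ip\bv{\bx_i}^{4k}\big)^{1/2}
\lesssim k!\,(4CB)^{k-2}.
\]
By Bernstein's inequality, the average of these variables is within
$\cO(\sqrt{d/n}+Bd/n)=\cO(\sqrt{d/n})$ of its mean, with probability $1-2e^{-3d}$.
A union bound over a net of $9^d$ unit vectors bounds $\|\bS-\bSigma\|_\op$.

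By \eqref{eq:n}, $\gamma\le1/(2\kappa T)$ and $\gamma^T\le d^{-1/2}$. Weyl's
inequality gives $\mu_i\in[1/\kappa-\gamma,1+\gamma]$ for $i\le r$ and
$|\mu_i|\le\gamma$ for $i>r$, which proves the eigenvalue bounds.

The part of $\bx$ orthogonal to the rows of $\bU$ is independent of $\bU\bx$. So
Assumptions \ref{a:mean} and \ref{a:cov} give $\bSigma=\bU^\top\bs\Lambda\bU$ with
$\bs\Lambda\succeq\bI_r/\kappa$. As in \cite{DK70},
\[
\|\bU(\bI-\bP)\|_\op\le\kappa\|\bSigma(\bI-\bP)\|_\op
\le\kappa\big(\|\bS(\bI-\bP)\|_\op+\gamma\big)\le2\kappa\gamma .
\]
Finally,
$|f^*(\bx)-f^*(\bP\bx)|\lesssim(1+\|\bU\bx\|+\|\bU\bP\bx\|)^{p-1}
\|\bU(\bI-\bP)\bx\|$, and Cauchy--Schwarz gives the last claim.
\end{proof}

For the rest of the proof we fix a first sample in this event. The initialization
and all other inputs have rotation-invariant laws, so we may take
$\bS=\mathrm{diag}(\mu_1,\dots,\mu_d)$. Put $s=c_1/\iota$, so that
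$\eta_1^T=s\sqrt d\in[1,\sqrt d]$, and define
\[
\bh(\bxi)=s\sqrt d\;\bS^T\bxi/\|\bxi\| .
\]
By \eqref{eq:spectrum},
$\|\bh(\bxi)\|^2\le s^2(1+4d\sum_{i\le r}\xi_i^2/\|\bxi\|^2)$. For independent
standard Gaussians $\bxi,\bx$ and $q\ge2$, it follows that
$\|\bh(\bxi)\|_{L^q}\lesssim s\sqrt q$ and
$\|\ip{\bh(\bxi)}\bx\|_{L^q}\lesssim sq$. We fix $c_1$ so small that
\begin{equation}\label{eq:small}
\|\ip{\bh(\bxi)}\bx\|_{L^{2\iota}}\le e^{-D}.
\end{equation}

\begin{lemma}[Power iteration]\label{lem:linear}
For all $j\le m$,
\[
\|\bw_j^{(T)}-(-a_j)^T\bh(\bw_j^{(0)})\|\lesssim\frac1{m\sqrt n}.
\]
Consequently $\max_j\|\bw_j^{(T)}\|\lesssim\iota^{-1/2}$ with high probability.
\end{lemma}

\begin{proof}
Let $\epsilon_{jt}=\epsilon_0(-\eta_1a_j)^t$. Set
$\bv_j^{(t)}=\bw_j^{(t)}/\epsilon_{jt}$ for $t<T$, and
$\bv_j^{(T)}=\epsilon_0\bw_j^{(T)}/\epsilon_{jT}$. Since $\eta_1\beta_1=1$, every
step, including the last, reads
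\[
\bv_j^{(t+1)}=\frac1{n\epsilon_{jt}}\sum_i
\ell'\big(f_{\bTheta^{(t)}}(\bx_i),y_i\big)\,\sigma'(z_{ij})\,\bx_i,\qquad
z_{ij}=\epsilon_{jt}\ip{\bv_j^{(t)}}{\bx_i}.
\]
Suppose that all the $\bv_j$ have norm at most $3$ up to time $t$. Then
$|z_{ij}|\le\omega:=6\epsilon_0d\le1/m$. As $\sum_ja_j=0$ and $\sigma'(0)=0$, we
have $|f_{\bTheta^{(t)}}(\bx_i)|\lesssim m\omega^2\le\omega$. The coefficient of
$\bx_i$ in the sum is therefore $\ell_iz_{ij}+\cO(B\omega|z_{ij}|)$, and
$\|\bv_j^{(t+1)}-\bS\bv_j^{(t)}\|\lesssim B\omega d$. The powers of $\bS$ up to
$T$ have norm at most $2$, so Assumption~\ref{a:init} gives
\[
\|\bv_j^{(t+1)}-\bS^{t+1}\bv_j^{(0)}\|\lesssim TB\epsilon_0d^2
\lesssim\frac1{m\sqrt{nd}} .
\]
In particular $\|\bv_j^{(t+1)}\|\le3$, which closes the induction. Take $t+1=T$
and multiply by $\eta_1^T\le\sqrt d$ to get the first claim. The second follows
from \eqref{eq:markov}, because $\|\bh(\bxi)\|_{L^\iota}\lesssim\iota^{-1/2}$.
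\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Put $K=(\kappa^T\iota)^p$ and $\lambda=1/m+\sqrt{\iota/n}\le1$. In terms of
$\bth=\sqrt m\,\ba$, the network is $\ip\bth{\bphi(\bx)}$, where
$\phi_j(\bx)=m^{-1/2}\sigma(\ip{\bw_j^{(T)}}\bx+b_j)$. Define
\[
F(\bth)=\E\,\ell(\ip\bth{\bphi(\bx)},y)+\tfrac\lambda2\|\bth\|^2 ,
\]
and let $\widehat F$ be its empirical version on the second sample. The second
stage is gradient descent on $\widehat F$ with step size $c_2$. We show that
$\min F\lesssim\mathcal E$, and then that
$\cL(\widehat\bTheta)\lesssim\min F+d/n$.

\subsection{Constructing a second layer}

\begin{lemma}[Exact representation]\label{lem:hermite}
There are functions $\psi_0,\dots,\psi_p$, with
$\|\psi_k(\bxi)\|_{L^q}\lesssim Kq^{p/2}$ for $2\le q\le d$, such that
\[
f^*(\bP\bx)=\sum_{k=0}^p\E_\bxi\big[\psi_k(\bxi)\ip{\bh(\bxi)}\bx^k\big]
\qquad\text{for all }\bx\in\R^d.
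\]
\end{lemma}

\begin{proof}
Write $f^*(\bP\bx)=g^*(\bU\bP\bx)=\sum_{|\alpha|\le p}c_\alpha\bx^\alpha$. Only
the first $r$ coordinates occur, and $|c_\alpha|\lesssim1$. By
\eqref{eq:hermite}, the identity holds with
\[
\psi_k(\bxi)=\Big(\frac{\|\bxi\|}{s\sqrt d}\Big)^k
\sum_{|\alpha|=k}\frac{c_\alpha\,\mathrm{He}_\alpha(\bxi)}{k!\,\mu^{T\alpha}} .
\]
By \eqref{eq:spectrum}, $s^{-k}\mu^{-T\alpha}\lesssim K$. The moment bound now
follows from Cauchy--Schwarz.
\end{proof}

\begin{lemma}[Finite width]\label{lem:comparator}
With high probability over the initialization and the biases,
$\min F\lesssim\mathcal E$.
\end{lemma}

\begin{proof}
If $m<\iota^{p+1}$ then $F(\bs0)\lesssim1\le\mathcal E$, so let
$m\ge\iota^{p+1}$. Put $\delta=1/m+1/\sqrt n$, $\rho=\delta^{1/(2\beta+2)}$ and
$V=\rho^{-\beta}$. Then $V\sqrt\delta=\rho$ and
$\mathcal E\asymp K^2\iota\rho^2+\kappa^2\gamma^2$. With $a,b,v_k$ as in
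Assumption~\ref{a:mono} and $\bxi$ independent of $(a,b)$, define a random weight
and a random element of $\mathcal H$ by
\[
\Psi=\sum_{k\le p}\psi_k(\bxi)v_k(a,b),\qquad
X(\bx)=\Psi\,\sigma\big(a\ip{\bh(\bxi)}\bx+b\big).
\]
Since $\|X\|_{\mathcal H}\lesssim|\Psi|(1+\|\bh(\bxi)\|^3)$, both $\Psi$ and $X$
have $L^q$ norm $\cO(KVq^{p/2})$ for $2\le q\le2\iota$.

\emph{The mean.} Let $R_k(z)=\E[v_k(a,b)\sigma(az+b)]-z^k$. Its size is at most
$\rho$ for $|z|\le1$, and is $\cO(V|z|^{p+3})$ otherwise. Thus
$|R_k(z)|\lesssim\rho+V|z|^\iota$ for all $z$. By Lemma~\ref{lem:hermite},
\[
\E X(\bx)-f^*(\bP\bx)=\sum_{k\le p}
\E_\bxi\big[\psi_k(\bxi)R_k(\ip{\bh(\bxi)}\bx)\big].
\]
Cauchy--Schwarz and \eqref{eq:small} give
$\|\E X-f^*\circ\bP\|_{\mathcal H}\lesssim K(\rho+Vd^{-D})\lesssim K\rho$.

\emph{Sampling.} For $j\le m/2$, introduce independent radii $\nu_j\sim\chi_d$ and
set $\bxi_j=a_j(-a_j)^T\nu_j\bw_j^{(0)}/\epsilon_0$. The triples
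$(\bxi_j,a_j,b_j)$ are independent copies of $(\bxi,a,b)$, and
$a_j\bh(\bxi_j)=(-a_j)^T\bh(\bw_j^{(0)})$. Let $\Psi_j,X_j$ be the corresponding
copies of $\Psi,X$. Apply \eqref{eq:mean} to $X$ and to $\Psi^2$. As
$m\ge\iota^{p+1}$, with high probability
\[
\Big\|\frac2m\sum_{j\le m/2}X_j-\E X\Big\|_{\mathcal H}
\lesssim KV\sqrt{\frac\iota m}\le K\sqrt\iota\,\rho,\qquad
\frac2m\sum_{j\le m/2}\Psi_j^2\lesssim K^2V^2 .
\]
Take $\theta_j=2\Psi_j/\sqrt m$ for $j\le m/2$ and $\theta_j=0$ otherwise, so that
$\|\bth\|\lesssim KV$. The map $\bw\mapsto\sigma(\ip\bw\cdot+b_j)\in\mathcal H$ is
$\cO(1)$-Lipschitz on the unit ball. So Lemma~\ref{lem:linear} puts
$\ip\bth\bphi$ within $\cO(KV/m)=\cO(K\rho)$ of $\frac2m\sum_jX_j$. Adding these
errors and the one in \eqref{eq:spectrum}, and using \eqref{eq:loss}, we obtain
\[
F(\bth)\lesssim\|\ip\bth\bphi-f^*\|_{\mathcal H}^2+\lambda\|\bth\|^2
\lesssim K^2\iota\rho^2+\kappa^2\gamma^2+\sqrt\iota\,\delta K^2V^2
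\lesssim\mathcal E. \qedhere
\]
\end{proof}

\subsection{Training the second layer}

\begin{lemma}[Gradient descent]\label{lem:gd}
Fix the biases and a first layer with
$\max_j\|\bw_j^{(T)}\|\lesssim\iota^{-1/2}$. With high probability over the second
sample, $\cL(\widehat\bTheta)\lesssim\min F+d/n$.
\end{lemma}

\begin{proof}
The preactivations are bounded in $L^{6\iota}$, so
$\|\bphi(\bx)\|_{L^{2\iota}}\lesssim1$. By \eqref{eq:markov},
$\mathbb P(\|\bphi(\bx)\|>C)\le d^{-D}$. For a small constant $c_2$, the Hessians
of $F$ and, with high probability, of $\widehat F$ therefore lie between
$\lambda\bI$ and $\bI/c_2$.

Let $\bth^\circ$ minimize $F$ and put $F^\circ=F(\bth^\circ)\le F(\bs0)\lesssim1$.
Then $\|\bth^\circ\|^2\le2F^\circ/\lambda\lesssim m$. The map
$\bth\mapsto\bth-c_2\nabla\widehat F(\bth)$ is a $(1-c_2\lambda)$-contraction
which moves $\bth^\circ$ by $c_2\|\nabla\widehat F(\bth^\circ)\|$. The initial
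point has norm $m$. Hence the last iterate satisfies
\begin{equation}\label{eq:contract}
\|\widehat\bth-\bth^\circ\|\lesssim m(1-c_2\lambda)^{T_2}
+\|\nabla\widehat F(\bth^\circ)\|/\lambda .
\end{equation}
The first term is at most $1/n$, because $\lambda T_2\ge C\iota$.

Since $\nabla F(\bth^\circ)=\bs0$, the vector $\nabla\widehat F(\bth^\circ)$ is the
centered average of $n$ copies of $Z=\ell'(\ip{\bth^\circ}\bphi,y)\,\bphi$. By
\eqref{eq:loss},
\[
\|Z\|_{L^\iota}^2\lesssim\|\bth^\circ\|^2+\iota^p\lesssim F^\circ/\lambda+\iota^p,
\qquad
\|Z\|_{L^2}^2\lesssim F^\circ+d^{-D/2}\|Z\|_{L^\iota}^2 .
\]
The second bound uses $\ell'^2\le2\mathrm L\ell$ where $\|\bphi\|\le C$, and
Cauchy--Schwarz on the complement. Now apply \eqref{eq:mean}, and recall that
$d^{-D/2}\lesssim\iota/n\le\lambda^2\le\lambda$. With high probability,
\[
\frac{\|\nabla\widehat F(\bth^\circ)\|^2}{\lambda^2}
\lesssim\|Z\|_{L^2}^2+\frac\iota n\|Z\|_{L^\iota}^2
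\lesssim F^\circ+\frac{\iota^{p+1}}n\lesssim F^\circ+\frac dn .
\]
By smoothness,
$\cL(\widehat\bTheta)\le F(\widehat\bth)\le
F^\circ+\|\widehat\bth-\bth^\circ\|^2/(2c_2)$, and \eqref{eq:contract} finishes
the proof.
\end{proof}

Lemma~\ref{lem:linear} supplies the hypothesis of Lemma~\ref{lem:gd}. With
Lemma~\ref{lem:comparator} we get $\cL(\widehat\bTheta)\lesssim\mathcal E$ with
high probability, which proves Theorem~\ref{thm:main}. \qed

\section{Proofs of the lower bounds}\label{app:lower}

\subsection{Proof of Proposition \ref{prop:sharp}}

We return to the standard coordinates and let constants depend on $T$. Here
$\ell'(0,y)=(x_1^2-1)/2$ and $\bSigma=\be_1\be_1^\top$. Let
$\sigma(t)=t^2/2+(t-1)_+^4$ for $t\le4$, extended to a $C^3$ function with
$\sigma'''$ constant on $[4,\infty)$. Choose $\zeta\in C_c^\infty(-3,3)$ equal to
$(1-b)^k$ on $[0,2]$. For $|z|\le1$, integration by parts gives
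\[
\int\zeta^{(5)}(b)\,\sigma(z+b)\,db=-24\,\zeta(1-z)=-24z^k .
\]
So Assumption~\ref{a:mono} holds with $\beta=0$ and
$v_k(a,b)=-\frac12\bs1\{a=1\}\zeta^{(5)}(b)$.

Work on the event of Lemma~\ref{lem:spectrum}. The proof of
Lemma~\ref{lem:linear} shows that the preactivations used in the first stage lie
in $[-1,1]$, where $\sigma(t)=t^2/2$. By induction, paired neurons agree up to sign
and cancel, and $\bw_j^{(T)}$ is exactly a multiple of $\bS^T\bw_j^{(0)}$. The
trained weights thus span the column space of $\bS^T\bG$, where $\bG$ is a
$d\times m/2$ standard Gaussian matrix independent of $\bS$. Put
$\be=(\bI-\bP)\be_1$ and $\bA=(\bI-\bP)\bS^T$, so that $\|\bA\|_\op\le\gamma^T$.

Fix $k$. Given coordinates $1$ and $k$ of all inputs, the entries $S_{lk}$ with
$l\notin\{1,k\}$ are independent centered Gaussians of variance
$n^{-2}\sum_iy_i^2x_{ik}^2$. By the law of large numbers, with probability
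$1-o(1)$ uniformly in $k$,
\begin{equation}\label{eq:column}
\sum_{l\notin\{1,k\}}S_{lk}^2\gtrsim d/n\asymp\gamma^2 .
\end{equation}
Since $\bS\be_1=\mu_1\be_1+(\bS-\mu_1\bI)\be$, the case $k=1$ gives
$\|\be\|\gtrsim\gamma$. By Markov's inequality, \eqref{eq:column} holds for at
least half of all $k$ with probability $1-o(1)$. As $d\gamma^2\to\infty$, this
gives $\sum_{i>1}\mu_i^2\gtrsim d\gamma^2$, and then
$\|\bA\|_F^2\gtrsim d\gamma^{2T}$ by Jensen's inequality. Averaging over $\bG$,
\begin{align*}
\E\big\|\bG^\top\bA^2\bG-\|\bA\|_F^2\,\bI\big\|_F^2
&\lesssim m^2d\gamma^{4T}=o(\|\bA\|_F^4),\\
\E\|\bG^\top\bA\be\|^2&\le m\gamma^{2T}\|\be\|^2=o(\|\bA\|_F^2\|\be\|^2).
\end{align*}
So with probability $1-o(1)$, the projection of $\be$ onto the column space of
$\bA\bG$ has norm $o(\|\be\|)$. Since $\bI-\bP$ is a contraction, the distance
$\tau$ from $\be_1$ to the column space of $\bS^T\bG$ is at least
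$\|\be\|/2\gtrsim\gamma$. Given $\bW^{(T)}\bx$, the coordinate $x_1$ is Gaussian
with variance $\tau^2$. Therefore
\[
\E\operatorname{Var}(y\mid\bW^{(T)}\bx)=\tau^2(1-\tau^2)+\tau^4/2
\ge\tau^2/2\gtrsim d/n ,
\]
which bounds the square loss of any function of $\bW^{(T)}\bx$ from below. \qed

\subsection{Proof of Proposition \ref{prop:all}}

The algorithm sees a label $y_i$ only through the function $\ell(\cdot,y_i)$. We
build a loss for which this function reveals few labels exactly.

\paragraph{The loss.}
Put $\tau=d/(200n)$. Let $\omega_0,\omega_+,\omega_-:\R\to[0,1]$ be smooth and
supported in $[-2\tau,2\tau]$, $[1,2]$ and $[-4,-3]$ respectively. Let each equal
$1$ on its interval except within $\tau$ of the endpoints, and let $\omega_0$ be
even. Fix a convex $C^2$ function $H$ which vanishes on $(-\infty,0]$, with
$H'(1)=1$ and $H',H''$ bounded. Set
\[
\ell(t,y)=\omega_0(y)\big(\sqrt{1+(t-y)^2}-1\big)
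+A_+\omega_+(y)H(1-t)+A_-\omega_-(y)H(1+t).
\]
Then $\ell'(0,y)$ is an odd function plus $A_-\omega_-(y)-A_+\omega_+(y)$. Let
$M_\pm=\E[y^2\omega_\pm]/\E\omega_\pm$, so that $M_+\le4$ and $M_-\ge9$. Take
$A_\pm=1/((M_--M_+)\E\omega_\pm)$, which are positive and bounded. Assumptions
\ref{a:loss}--\ref{a:cov} then hold, with $\bSigma=\bu\bu^\top$.

\paragraph{A good predictor locates $\bu$.}
Write $\cL_\bu(f)$ for the loss of a predictor $f$ when the direction is $\bu$.
Given $\bu,\bu'$, consider the event that the projection of $\bx$ onto a plane
containing them has norm at most $\tau$. On this event both labels $y,y'$ lie in
$[-\tau,\tau]$, so $\ell(t,y)+\ell(t,y')\gtrsim(y-y')^2$ for every $t$.
Integrating gives $\cL_\bu(f)+\cL_{\bu'}(f)\gtrsim\tau^4\|\bu-\bu'\|^2$. Hence for
every $f$ and $c>0$, the set $\{\bu:\cL_\bu(f)\le c^8\tau^{12}\}$ has diameter
$\cO((c\tau)^4)$.

\paragraph{The data do not locate $\bu$.}
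Call $\cL(\widehat\bTheta)\le c^8\tau^{12}$ a success. By rotation invariance its
probability does not depend on $\bu$, so let $\bu$ be uniform on the sphere. The
function $\ell(\cdot,y)$ is locally constant in $y$ outside a union $J$ of five
intervals of total length $8\tau$. Let $I$ index those of the $2n$ labels which
lie in $J$. Then $\E|I|\le d/25$, so $\mathbb P(|I|>d/2)\le2/25$.

Condition on all inputs and on the randomness of the algorithm. The $20n$
hyperplanes on which some $\ip\bu{\bx_i}$ is an endpoint of $J$ cut $\R^d$ into at
most $(20en/d)^d\le(C/\tau)^d$ cells. On each cell $I$ is fixed, and the output
depends on $\bu$ only through $(\ip\bu{\bx_i})_{i\in I}$.

Take a cell with $|I|\le d/2$, and a subspace $E$ of dimension $\lceil d/2\rceil$
orthogonal to the $\bx_i$, $i\in I$. The component of $\bu$ orthogonal to $E$
determines the output on this cell. Given that component, $\bu_E$ is uniform on a
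sphere in $E$, so a set of diameter $\Delta$ has probability at most
$(C\Delta/\|\bu_E\|)^{d/4}$. Moreover $\E\|\bu_E\|^{-d/4}\le C^d$, since
$\|\bu_E\|^2\sim\mathrm{Beta}(\lceil d/2\rceil/2,\lfloor d/2\rfloor/2)$. Taking
$\Delta=\cO((c\tau)^4)$, the probability of a success with $\bu$ in this cell is
at most $(Cc\tau)^d$. Summing over the cells bounds the probability of success by
$2/25+(C'c)^d$, which is below $1/2$ for small $c$. \qed

\section{Technical background}\label{app:tools}

\paragraph{Tails and averages.}
Markov's inequality for the $\iota$-th moment gives
\begin{equation}\label{eq:markov}
\mathbb P\big(\|X\|>e^D\|X\|_{L^\iota}\big)\le d^{-D}.
\end{equation}
The Rosenthal--Pinelis inequality \cite[Theorem~5.3]{Pin94} states that for
independent centered $X_i$ in a separable Hilbert space and $q\ge2$,
\[
\Big\|\sum_iX_i\Big\|_{L^q}\le C\sqrt q\Big(\sum_i\E\|X_i\|^2\Big)^{1/2}
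+Cq\Big(\sum_i\E\|X_i\|^q\Big)^{1/q},
\]
with $C$ absolute. Take $q=\iota$ and $N\lesssim d^{D/4}$ independent copies of
$X$, so that $N^{1/\iota}\lesssim1$. By \eqref{eq:markov}, with probability at
least $1-d^{-D}$,
\begin{equation}\label{eq:mean}
\Big\|\frac1N\sum_{i\le N}X_i-\E X\Big\|
\lesssim\sqrt{\frac\iota N}\,\|X\|_{L^2}+\frac\iota N\,\|X\|_{L^\iota}.
\end{equation}

\paragraph{Bernstein's inequality and nets.}
If $\E|Y|^k\lesssim k!\,A^{k-2}$ for all integers $k\ge2$, the average of $n$
independent copies of $Y$ is within $\cO(\sqrt{t/n}+At/n)$ of $\E Y$ with
probability at least $1-2e^{-t}$ \cite[Theorem~2.10]{BLM13}. There is a set of at
most $9^d$ unit vectors $\bv$ over which
$\max|\bv^\top\bA\bv|\ge\frac12\|\bA\|_\op$ for every symmetric $\bA$
\cite[Section~4.4]{Ver18}.

\paragraph{Gaussian moments.}
Let $\bxi\sim\mathsf N(\bs0,\bI_d)$ and $q\ge2$. Both $\xi_1$ and
$\sqrt d\,\xi_1/\|\bxi\|$ have $L^q$ norm $\cO(\sqrt q)$. Also
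$\|\bxi\|_{L^q}\lesssim\sqrt{d+q}$ and
$\mathbb P(\|\bxi\|>2\sqrt d)\le e^{-d/2}$; see \cite{Ver18,BLM13}. In particular,
a polynomial of degree at most $p$ in $\xi_1,\dots,\xi_r$ with bounded
coefficients has $L^q$ norm $\cO(q^{p/2})$.

\end{document}
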